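# Slow Mixing on the Square Lattice at Large Fugacity Via Vacant Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Give each independent set $I$ of a graph the weight $\lambda^{|I|}$. Randall proved that Glauber dynamics for this distribution needs time exponential in $n$ to mix on the $n\times n$ grid when $\lambda\ge 56.812$, and on the $n\times n$ torus with $n$ even when $\lambda\ge 50.5253$. We give a short proof of both statements for every fixed $\lambda\ge16$. It uses no fault lines, crossings, non-contractible cycles or estimates for self-avoiding walks. Its only outside ingredient is the duality between cuts and cycles in a plane graph. An optional refinement, checkable by hand, extends the result on the grid to $\lambda\ge6.25$, below the published bound of $7.0852$.

## 1 Introduction

The hard-core model with fugacity $\lambda>0$ is the distribution

$$\pi(I)=\lambda^{|I|}/Z$$

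on the independent sets of a finite graph, where $Z$ is the sum of the weights. Glauber dynamics samples from it by changing one vertex at a time. On the square lattice with $\lambda$ large, a typical configuration nearly fills one of the two sublattices, and the dynamics is slow to pass from one to the other. This behavior is expected to begin near $\lambda=3.796$ [1].

Dobrushin [6] proved that the infinite lattice has several Gibbs states for large $\lambda$, and Borgs et al. [4] proved slow mixing on even tori for large $\lambda$. Randall [8] found a simpler argument with explicit constants, $56.812$ for the grid and $50.5253$ for the even torus. Blanca, Galvin, Randall and Tetali [3], later joined by Chen [2], lowered these to $7.0852$ and $5.3506$ by a computer-assisted count of *taxi walks*. These are the best earlier bounds that we know of.

The mixing results of [2, 3, 8] all rest on Randall's classification of independent sets: each has an even cross, an odd cross, or a vacant *fault line* spanning the region. Most of the work lies in this classification, especially in rerouting a spanning path so that its parity alternates at most once. The torus needs a second classification in terms of non-contractible cycles.

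We avoid both by looking only at configurations in which no large obstruction has yet formed. Group the vacant vertices into clusters under diagonal adjacency, and let $A$ be the set of configurations whose even clusters are all small. A move merges at most four clusters, so just before the chain leaves $A$ there is a cluster that is small but of size proportional to $n$. Shifting the configuration inside this cluster gains exponentially in weight, and the result still lies in $A$. Hence $A$ is hard to leave, whatever its probability may be. Finally, every small cluster is bordered by a larger one of the other parity, and this gives $\pi(A)\le1/2$ for one choice of parity.

For each fixed $\lambda\ge16$ and all large $n$, we obtain a mixing time of at least $e^{cn}$ on the grid and on the even torus (Corollaries 2.1 and 3.1). This contains the main results of [8], whose intermediate estimates on fault lines are bypassed. A small cluster cannot wrap around the torus, so one proof serves both graphs. We never compare the weights of the two phases, so grids with odd $n$, where no symmetry exchanges the parities, are included. Section 4 is not needed for these results. It extends the range to $\lambda\ge6.25$ on the grid and $\lambda\ge5.855$ on the even torus.

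Several ingredients are borrowed. Outer contours and the shift go back to Dobrushin [6]. The factor $1+\lambda$ for each freed vertex, and the recurrence for the column lost at the boundary, are as in [8]. The observation that a contour has two choices at each step, and the loop removal in Section 4, come from [3]. A conditional Peierls estimate is used for phase coexistence in [2], following a suggestion of Kotecký. Bottlenecks created by the merging of short contours are known for the Ising model; see [9, Section IV.A], and [10] for an early contour proof of slow mixing there. Our contribution is the choice of $A$, which lets one geometric lemma replace the two classifications, together with the direction-dependent count in Section 4.

## 2 Glauber dynamics on the grid

Let $\Lambda$ be the grid graph on $\{1,\dots,n\}^2$, and let $\Omega$ be its family of independent sets. A vertex is *even* or *odd* according to the sum of its coordinates. It is *occupied* in $I$ if it belongs to $I$, and *vacant* otherwise. Throughout, $\lambda$ is fixed, $n$ is sufficiently large, and $c,C$ denote positive constants depending only on $\lambda$.

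We use two properties of Glauber dynamics: $\pi$ is stationary, and a move changes at most one vertex. The Metropolis and heat-bath versions both qualify. The *mixing time* $\tau$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every initial state. Any other fixed distance below $1/2$ would change only constants.

For $A\subseteq\Omega$, let $A^*$ be the set of states in $A$ from which one move can leave $A$. We use the following standard form of the conductance bound (see [7, Section 7.2]).

**Theorem 2.1.** *If $0<\pi(A)\le1/2$, then $\tau\,\pi(A^*)\ge\pi(A)/4$.*

*Proof.* Start the chain from $\pi$ conditioned on $A$. This distribution is pointwise at most $\pi/\pi(A)$, and by stationarity the same bound holds at all times. So the chain visits $A^*$ before time $\tau$ with probability at most $\tau\pi(A^*)/\pi(A)$. At time $\tau$ it is outside $A$ with probability at least $1/4$, and this requires such a visit. ∎

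Section 2.1 constructs $A$, and Section 2.2 bounds $\pi(A^*)/\pi(A)$.

### 2.1 Vacant clusters

Two vertices are *diagonal neighbors* if they are opposite corners of a unit square. They then have the same parity. The *span* of a vertex set is the number of rows it meets plus the number of columns it meets.

**Definition 2.1.** A *cluster* of $I$ is a connected component of the vacant vertices under diagonal adjacency. It is *small* if its span is less than $n$.

A small cluster $K$ misses some row and some column, so the union of all rows and columns missing $K$ is connected. Let $U$ be the component of $\Lambda-K$ containing this union. The *hull* of $K$ is $D=\Lambda\setminus U$. It contains $K$ and meets the same rows and columns as $K$. These columns are consecutive, so $D$ misses the first or the last column.

For a vertex set $D$, let $\partial D$ be the set of grid edges with one end in $D$, the *inner end*, and one end outside $D$, the *outer end*. A *zigzag* is a walk on $\mathbb Z^2+(\frac12,\frac12)$ whose unit steps are alternately horizontal and vertical.

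**Definition 2.2.** A nonempty vertex set $D$ missing the first or the last column is a *droplet* if

- the inner ends of $\partial D$ all have the same parity, and
- some zigzag crosses exactly the edges of $\partial D$, once each, with the inner ends on its left.

Since $\Lambda$ is connected, the zigzag determines the droplet.

The next lemma contains all the topology we need. It uses planar duality [5, Proposition 4.6.1]: if the vertices of a connected plane graph are split into two nonempty connected sets, then the edges between the sets are dual to a cycle of the dual graph.

**Lemma 2.1.** *Let $K$ be a small even cluster of $I$, with hull $D$.*

1. *$D$ is a droplet, $|\partial D|\ge\operatorname{span}(K)$, and both ends of every edge of $\partial D$ are vacant.*
2. *Every even vertex outside $D$ with a diagonal neighbor in $D$ is occupied.*
3. *$I$ has an odd cluster of larger span than $K$.*

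*The same holds with the parities exchanged.*

*Proof.* In each unit square draw the diagonal joining the two even corners. This gives a plane graph $\Lambda^+$ whose bounded faces are triangles. Call an edge of $\Lambda^+$ between $D$ and $U$ a *cut edge*, and let $B\subseteq U$ be the set of outer ends of cut edges.

The inner end of a cut edge lies in $K$. Otherwise it would be joined to $U$ in $\Lambda-K$, either by that edge or, for a diagonal, through an odd corner of the square. So inner ends are even and vacant. An even vertex of $B$ is therefore a diagonal neighbor of $K$ that is not in $K$, and it must be occupied. This proves (2).

The set $U$ is connected. The set $D$ is connected in $\Lambda^+$, because $K$ is and every component of $\Lambda-K$ is adjacent to $K$. By duality, a simple closed curve crosses exactly the cut edges, once each, and visits each face at most once. Follow it with $D$ on the left, starting in the unbounded face if it visits that face.

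Replace each crossing of a grid edge by the unit step across that edge. The resulting walk never leaves a square by the side opposite the one it entered, since two inner ends would then be adjacent in $\Lambda$. It is therefore a zigzag, and $D$ is a droplet. Also, consecutive cut edges lie on a common triangle, so their outer ends are equal or adjacent in $\Lambda^+$. Thus $B$ is connected in $\Lambda^+$.

Each row or column meeting $D$ also meets $U$, and so contains an edge of $\partial D$. Hence $|\partial D|\ge\operatorname{span}(K)$, and $B$ meets all these rows and columns. It also meets a row that misses $D$ and is next to one that meets $D$. Therefore

$$\operatorname{span}(B)>\operatorname{span}(K).$$

In particular $|B|\ge2$, so every odd vertex of $B$ has a neighbor in $B$. That neighbor is even, hence occupied, and so the odd vertex is vacant. The outer ends of $\partial D$ are odd, so (1) follows.

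Finally, let $N$ be the set of grid neighbors of the even vertices of $B$. Its vertices are odd and vacant. The neighbors of a single vertex are diagonally connected, and successive even vertices on a path in $B$ share a grid neighbor. So $N$ lies in one cluster. It contains the odd vertices of $B$ and meets the row and column of each even one. Thus $\operatorname{span}(N)\ge\operatorname{span}(B)$, which proves (3). ∎

Let $\Omega_0$ be the set of configurations whose even clusters are all small, and define $\Omega_1$ in the same way using odd clusters.

**Lemma 2.2.** *The sets $\Omega_0$ and $\Omega_1$ are nonempty and disjoint.*

*Proof.* The set of all even vertices belongs to $\Omega_0$, and the set of all odd vertices to $\Omega_1$. Every independent set has a cluster, and by Lemma 2.1(3) a cluster of maximum span is not small. ∎

After exchanging the names of the parities if necessary, we may take $A=\Omega_0$ with $0<\pi(A)\le1/2$. For a droplet $D$, let $A_D$ be the set of $I\in A$ such that

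- both ends of every edge of $\partial D$ are vacant in $I$, and
- every independent set agreeing with $I$ outside $D$ belongs to $A$.

**Lemma 2.3.** *Every $I\in A^*$ has a small even cluster of span at least $(n-2)/4$ whose hull $D$ satisfies $I\in A_D$.*

*Proof.* A move out of $A$ must vacate an even vertex. This vertex, of span $2$, joins at most four even clusters of $I$ into a cluster of span at least $n$. Span is subadditive, so one of them has span at least $(n-2)/4$. It is small because $I\in A$. Let $D$ be its hull.

The ends of $\partial D$ are vacant by Lemma 2.1(1). Suppose $I'\in\Omega$ agrees with $I$ outside $D$. By Lemma 2.1(2), an even cluster of $I'$ lies either inside $D$ or entirely outside it. In the first case its span is at most $\operatorname{span}(D)<n$. In the second it is contained in an even cluster of $I$. So $I'\in A$. ∎

### 2.2 Mixing times

Let $\rho=(1+\sqrt{1+4\lambda})/2$, so that $\rho^2=\rho+\lambda$, and put

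$$x=\frac{\rho}{1+\lambda},\qquad y=\frac1\rho .$$

Since $1+\lambda=\rho^2-\rho+1$, both $x$ and $y$ decrease as $\lambda$ grows.

The total weight $z_m$ of the independent sets of an $m$-vertex path satisfies $z_0=1$, $z_1=1+\lambda$ and $z_m=z_{m-1}+\lambda z_{m-2}$. By induction, $z_m\le\rho^{m+1}$.

**Lemma 2.4.** *If the zigzag of a droplet $D$ has $a$ upward steps and $b$ downward steps, then*

$$\pi(A_D)\le\rho\,(x^ay^b+x^by^a)\,\pi(A).$$

*Proof.* Suppose $D$ misses the last column. The other case is the mirror image, with $a$ and $b$ exchanged. Let $e=(1,0)$, let

$$T=\{v\in D: v+e\notin D\},$$

and let $W$ be the part of $D$ in the first column. Upward steps cross the edges leaving $D$ to the right, and downward steps cross those leaving to the left. Each maximal horizontal segment of $D$ ends in $T$, and begins either in $W$ or at an edge leaving to the left. Thus $|T|=a$ and $|W|=a-b$.

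Given $I\in A_D$, form $J$ by deleting $I\cap W$ and moving the rest of $I\cap D$ one unit to the left. The ends of $\partial D$ are vacant, so the moved points land in $D\setminus T$. The set $J\cup T$ is independent, for the following reasons.

- No point of $I\setminus D$ has a neighbor in $D$.
- No two moved points are adjacent.
- The points of $T$ all have the same parity.
- If $t\in T$ were adjacent to a moved point $u-e$, then $u\in I\cap D$ would be adjacent to $t+e\notin D$. But the ends of $\partial D$ are vacant.

Let $\mathcal J$ be the family of sets $J$ obtained in this way. The sets $J\cup R$, for $J\in\mathcal J$ and $R\subseteq T$, are distinct. Each agrees outside $D$ with a member of $A_D$, and so lies in $A$. Hence

$$Z\pi(A)\ge(1+\lambda)^a\sum_{J\in\mathcal J}\lambda^{|J|}.$$

In the other direction, $I$ is determined by $J$ and $I\cap W$. List $W$ from bottom to top. If an occupied vertex is not last in the list, then the vertex just above it is vacant. That vertex is also next in the list, since an occupied vertex is not an end of $\partial D$. So $I\cap W$ contains no two consecutive entries, and

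$$Z\pi(A_D)\le z_{a-b}\sum_{J\in\mathcal J}\lambda^{|J|}.$$

Dividing gives $\pi(A_D)/\pi(A)\le\rho^{a-b+1}(1+\lambda)^{-a}=\rho\,x^ay^b$. ∎

**Theorem 2.2.** *If $\lambda\ge16$, then $\pi(A^*)\le Cn^2e^{-cn}\,\pi(A)$.*

*Proof.* By Lemmas 2.1 and 2.3, $A^*$ is covered by sets $A_D$ whose zigzags have at least $(n-2)/4$ steps. Such a zigzag has $h\ge(n-6)/8$ vertical steps and starts at one of $(n+1)^2$ points.

Once the vertical steps are given, there are at most $9\cdot2^{h-1}$ choices for the horizontal ones: left or right between successive vertical steps, and left, right or nothing at each end. The sum of $x^ay^b+x^by^a$ over all sequences of $h$ vertical steps is $2(x+y)^h$. So Lemma 2.4 gives

$$\frac{\pi(A^*)}{\pi(A)}\le 9\rho\,(n+1)^2\sum_{h\ge(n-6)/8}\bigl(2(x+y)\bigr)^h .$$

For $\lambda\ge16$ we have $\rho>4.5$, so $x<0.269$ and $y<0.223$. Hence $2(x+y)<1$, and the bound follows. ∎

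Theorems 2.1 and 2.2 together give the result for the grid.

**Corollary 2.1.** *For every $\lambda\ge16$ there is $c>0$ such that Glauber dynamics on the $n\times n$ grid has mixing time at least $e^{cn}$ for all large $n$.*

## 3 Glauber dynamics on the torus

Let $n$ be even, and replace the grid by the torus $(\mathbb Z/n\mathbb Z)^2$. We keep the definitions of Section 2, except that zigzags are drawn on the torus and a droplet may miss any one column in place of the first or last.

**Theorem 3.1.** *Lemmas 2.1–2.4 hold on the even torus, with $a=b$ in Lemma 2.4. If $\lambda\ge16$, then $\pi(A^*)\le Cn^2e^{-cn}\,\pi(A)$.*

*Proof.* A small cluster $K$ meets at most $n-2$ rows, and these are cyclically consecutive. It therefore misses two adjacent rows, and likewise two adjacent columns. Cut the torus between these rows and between these columns to obtain an $n\times n$ grid. Every severed edge or diagonal has both ends in rows or columns missing $K$. So $K$ is a small cluster in this grid, with the same hull $D$ and the same edges and diagonals leaving $D$. Lemma 2.1 for the grid now gives Lemma 2.1 for the torus, and Lemmas 2.2 and 2.3 follow as before.

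In the proof of Lemma 2.4 every vertex can now be moved to the left. The proof applies with $W=\emptyset$, and shows that $a=b$. The sum in Theorem 2.2 is unchanged. ∎

Applying Theorem 2.1 once more gives the result for the torus.

**Corollary 3.1.** *For every $\lambda\ge16$ there is $c>0$ such that Glauber dynamics on the $n\times n$ torus has mixing time at least $e^{cn}$ for all large even $n$.*

## 4 Smaller fugacities

The proof of Randall's result is now complete. To improve the constants we only need to sum over fewer zigzags. A *loop* consists of four consecutive steps of a zigzag that return to their starting point, and so circle one vertex. A zigzag is *reduced* if it has no loop.

**Lemma 4.1.** *On the grid or the even torus, every $I\in A^*$ lies in $A_{D'}$ for a droplet $D'$ whose zigzag has at least $(n-2)/16$ steps and is a concatenation of two reduced zigzags.*

*Proof.* Take $D$ from Lemma 2.3. On the torus, work in the cut-open grid of Section 3. The set $D$ meets at least $(n-2)/8$ rows or at least that many columns, and its zigzag crosses each of them. So the zigzag reaches a point at distance at least $(n-2)/16$ from its start. Split it there.

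Suppose one of the two parts has a loop around a vertex $u$. All four edges at $u$ belong to $\partial D$. The complement of $D$ is connected and has more than one vertex, so $u\in D$. Remove $u$ from $D$ and the loop from the zigzag. The result is again a droplet with connected complement, and both parts of the zigzag keep their endpoints.

Repeat until both parts are reduced. The first still has at least $(n-2)/16$ steps. The final droplet satisfies $D'\subseteq D$ and $\partial D'\subseteq\partial D$, so $A_D\subseteq A_{D'}$. ∎

For $0<w<1/2$, define

$$g(w)=\sum_{j\ge1}2^{\max(j-2,0)}w^j=w+\frac{w^2}{1-2w}.$$

**Lemma 4.2.** *Suppose $0<p,q<1/2$ and $g(p)g(q)<1$. Give a zigzag with $a$ upward and $b$ downward steps the weight $p^aq^b$. Then the total weight $S$ of the reduced zigzags in the plane from a given point is finite.*

*Proof.* Divide the sequence of vertical steps into maximal runs of equal direction, with lengths $j_1,\dots,j_r$. Consider a vertical step other than the first or last of the whole sequence, and suppose the horizontal steps just before and after it are opposite. Then it is neither first nor last in its run, since otherwise these three steps and a neighboring vertical step would form a loop.

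So the horizontal steps can be chosen in at most $18\prod_i2^{\max(j_i-2,0)}$ ways. Here $18$ accounts for the two ends and for the horizontal step between the first two vertical steps. Upward and downward runs alternate, and summing over their lengths gives

$$S\le18\,\frac{(1+g(p))(1+g(q))}{1-g(p)g(q)}.\qquad∎$$

**Theorem 4.1.** *Corollary 2.1 holds for every $\lambda\ge6.25$. Corollary 3.1 holds for every $\lambda>(5+3\sqrt5)/2=5.854\ldots$*

*Proof.* We first find $p,q$ as in Lemma 4.2 and $s<1$ such that, for every droplet,

$$x^ay^b+x^by^a\le s^{a+b}\,(p^aq^b+p^bq^a).$$

On the grid take $p=0.421$ and $q=0.328$. Then $g(p)g(q)<1.543\cdot0.641<1$. For $\lambda\ge6.25$ we have $x<p$ and $y<q$, so $s=\max(x/p,y/q)$ works.

On the torus $a=b$, so $x^ay^b=w^{a+b}$ with $w=(1+\lambda)^{-1/2}$. The hypothesis says that $w<(3-\sqrt5)/2$, the point at which the increasing function $g$ equals $1$. Take $p=q$ strictly between these two numbers, and put $s=w/p$.

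The zigzags in Lemma 4.1 have at least $(n-18)/32$ vertical steps. By reflection, $S$ is unchanged when $p$ and $q$ are exchanged. Summing Lemma 2.4 over the starting point and the two reduced parts gives

$$\frac{\pi(A^*)}{\pi(A)}\le2\rho\,(n+1)^2S^2s^{(n-18)/32}.$$

Theorem 2.1 completes the proof. ∎

*Remark.* The value for the torus is the one given by the elementary Fibonacci count in [2, 3], and is weaker than the computer-assisted value $5.3506$. The gain on the grid comes from weighting the two vertical directions differently. The loss at the boundary depends only on the net vertical displacement $|a-b|$, and few zigzags make this displacement large.
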